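# A SHORT CHARACTERIZATION OF NEAREST AND FARTHEST NEIGHBOR AMONG THE LANCE AND WILLIAMS ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chen and Van Ness [*Pattern Recognition* **31**, 1573–1578 (1998)] studied the Lance and Williams algorithms whose weights α are positive and depend on the relative sizes of the two merged clusters. They showed that nearest neighbor and farthest neighbor are the only monotone admissible members of this family. A short proof is given here, using one test data set and one comparison of polynomial coefficients. It also gives more: within the same family, invariance under squaring the initial distances already forces the conclusion.

Clustering  Monotone admissibility  Lance and Williams algorithms  Nearest neighbor  Farthest neighbor

## 1. MONOTONE ADMISSIBILITY AND LANCE AND WILLIAMS ALGORITHMS

Fisher and Van Ness⁽¹⁾ proposed monotone admissibility for applications in which only the order of the distances is meaningful. Nearest neighbor and farthest neighbor have this property, as was already observed by Johnson.⁽²⁾ Chen and Van Ness⁽³⁾ proved the converse within a large family of algorithms of the kind introduced by Lance and Williams.⁽⁴⁾ The purpose of this paper is to simplify that proof. The setting is that of reference (3).

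A *data set* is a finite set with a symmetric nonnegative distance $d$ such that $d(x,x)=0$, and such that two points at distance zero are equally far from every other point. An agglomerative algorithm starts from singletons and repeatedly merges two closest clusters. Ties may be broken arbitrarily, and each resulting sequence of clusterings is called a *run*. A merger leaves the distances among the other clusters unchanged.

For rational $0<u<1$, put

$$F_u(a,b,c)=\alpha(u)\,a+\alpha(1-u)\,b+\beta(u,1-u)\,c+\gamma\,|a-b|,$$

where $\alpha$ is a strictly positive function, $\beta$ is a real function, and $\gamma$ is a constant.

*Definition 1.* Let $r>0$. Whenever the algorithm LW$(\alpha,\beta,\gamma;r)$ merges clusters $A$ and $B$, named in either order, it defines the distance to each other cluster $C$ by

$$d^r(A\cup B,C)=F_u\big(d^r(A,C),\,d^r(B,C),\,d^r(A,B)\big),\qquad u=\frac{|A|}{|A|+|B|}. \tag{1}$$

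As in reference (3), the parameters are assumed to keep (1) nonnegative. When $\alpha\equiv\frac12$ and $\beta\equiv0$, the choice $\gamma=-\frac12$ gives $F_u=\min(a,b)$, which is *nearest neighbor*. The choice $\gamma=\frac12$ gives $F_u=\max(a,b)$, which is *farthest neighbor*.

*Definition 2.* An algorithm is *monotone admissible* if its runs on every data set are unchanged when a strictly increasing $g$ with $g(0)=0$ is applied to the distances at any stage. It is *square invariant* if, for every data set with at least two points, some run on the initial distances $d$ and some run on $d^2$ give the same two-cluster clustering.

Monotone admissibility implies square invariance, whatever convention is adopted for ties.

The proof in reference (3), the only earlier one known to me, has seven lemmas. They use several configurations, take limits along the transformations $x^{1/m}$ and $x^m$, and exclude four ranges of $\gamma$ separately. Two ideas are borrowed from it: testing the algorithm on four clusters made of repeated points, and using a power as the transformation. The simplification is to extract an exact identity from the test, which then determines $\alpha$, $\beta$ and $\gamma$ together.

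Identities of this kind are familiar in the theory of order invariant functions. There, a function that commutes with all increasing bijections of an open interval is known to be a coordinate projection on each region where the order of its arguments is fixed [see Marichal and Mesiar,⁽⁵⁾ Proposition 4.4, who cite Ovchinnikov]. Lemma 4 below is an elementary analogue for a single transformation. None of these earlier results is used in the proofs.

## 2. CONDITIONS EQUIVALENT TO MONOTONE ADMISSIBILITY

The identity in question is

$$F_u(a,b,c)^2=F_u(a^2,b^2,c^2)\quad\text{whenever}\quad 0<c<\min\{a,\,b,\,F_u(a,b,c)\}. \tag{2}$$

*Lemma 3.* Let LW$(\alpha,\beta,\gamma;r)$ be square invariant, and let $p,q$ be positive integers. Suppose that $\alpha(i/(i+j))=\frac12$ for all positive integers $i,j$ with $i+j<p+q$. Then (2) holds for $u=p/(p+q)$.

*Proof.* For $0<c<\min\{a,b,t\}$, let the data set $X(a,b,c,t)$ consist of a group $A$ of $p$ coincident points, a group $B$ of $q$ coincident points, and two points $x,y$, with the following values of $d^r$:

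$$\begin{array}{c|cccc} & A&B&x&y\\ \hline A&0&c&a&a\\ B&c&0&b&b\\ x&a&b&0&t\\ y&a&b&t&0\end{array}$$

Every run starts with the mergers at distance zero inside $A$ and inside $B$. Each involves fewer than $p+q$ points, and the $\beta$ and $\gamma$ terms vanish. So (1) replaces two equal entries $s$ by $\frac12s+\frac12s=s$, and the run reaches the clusters $A,B,\{x\},\{y\}$ with the table intact.

Next $A$ and $B$ merge, and the entries from $A\cup B$ to $x$ and to $y$ are both $F_u(a,b,c)$. Hence, in the two-cluster clustering of every run,

$$x,y\text{ are together if }t<F_u(a,b,c),\qquad x,y\text{ are apart if }t>F_u(a,b,c). \tag{3}$$

Now take $(a,b,c)$ as in (2), and suppose that $P=F_u(a,b,c)^2$ and $Q=F_u(a^2,b^2,c^2)$ differ. Since $P>c^2$, there is a $t>c$ with $t^2$ strictly between $P$ and $Q$. By (3), the points $x,y$ are together in all runs on one of $X(a,b,c,t)$ and $X(a^2,b^2,c^2,t^2)$, and apart in all runs on the other. The second data set is the first with its distances squared, so this contradicts square invariance. □

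*Lemma 4.* If (2) holds for a given $u$, then

$$\alpha(u)=\alpha(1-u)=\tfrac12,\qquad \beta(u,1-u)=0,\qquad |\gamma|=\tfrac12. \tag{4}$$

*Proof.* On the half-spaces $a>b$ and $a<b$, the function $F_u$ is linear, with respective coefficient vectors

$$w^{\pm}=\big(\alpha(u)\pm\gamma,\ \ \alpha(1-u)\mp\gamma,\ \ \beta(u,1-u)\big).$$

The region in (2) is open. It contains $(1,1,\varepsilon)$ for all small $\varepsilon>0$, because $F_u(1,1,0)>0$, so it meets both half-spaces. Thus, for $w=w^+$ and for $w=w^-$,

$$(w_1a+w_2b+w_3c)^2=w_1a^2+w_2b^2+w_3c^2$$

holds on a nonempty open set, and therefore as an identity of polynomials. Comparing coefficients gives $w_i^2=w_i$, and $w_iw_j=0$ for $i\ne j$. So each of $w^+,w^-$ has at most one nonzero entry, and any such entry is 1.

The first two entries of

$$w^++w^-=2\big(\alpha(u),\ \alpha(1-u),\ \beta(u,1-u)\big)$$

are positive. Hence $w^+$ and $w^-$ are $(1,0,0)$ and $(0,1,0)$ in some order. Their sum and difference give (4). □

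The equivalence of (a) and (c) in the next theorem is Theorem 10 of reference (3). The corollary that follows is Corollary 11 there.

*Theorem 5.* For an LW$(\alpha,\beta,\gamma;r)$ algorithm, the following are equivalent.

(a) It is monotone admissible.

(b) It is square invariant.

(c) For every rational $0<u<1$,

$$\alpha(u)+\alpha(1-u)=1,\qquad \beta(u,1-u)=0,\qquad |\gamma|=\min\{\alpha(u),\alpha(1-u)\}.$$

*Proof.* To see that (a) implies (b), apply $g(s)=s^2$ at the first stage.

Assume (b). Lemmas 3 and 4 give (4) for every $u=p/(p+q)$, by induction on $p+q$. Indeed, the assumption on $\alpha$ in Lemma 3 is empty when $p+q=2$, and afterwards it follows from the induction hypothesis. This proves (c).

Assume (c). Taking $u=\frac12$ gives $|\gamma|=\frac12$. For every $u$, the numbers $\alpha(u)$ and $\alpha(1-u)$ then have sum 1 and minimum $\frac12$, so $\alpha\equiv\frac12$. The algorithm is therefore nearest or farthest neighbor, and each new distance is the minimum, or respectively the maximum, of two old ones.

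A strictly increasing $g$ preserves the set of closest pairs and commutes with minimum and maximum. So at any stage the distances $d$ and $g\circ d$ allow the same mergers, and after such a merger they are still related by $g$. This proves (a). □

*Corollary 6.* The monotone admissible LW$(\alpha,\beta,\gamma;r)$ algorithms are exactly nearest neighbor and farthest neighbor.

*Proof.* Both satisfy (c), and it was just shown that no other algorithm does. □

The proof of the main result is now complete. The test data in reference (3) are Euclidean, whereas the table in Lemma 3 need not be. The following remark shows that nothing is lost in this respect.

*Remark 7.* Square invariance on data in the Euclidean plane already implies (c).

Lemma 4 needs identity (2) only near one point $(1,1,\varepsilon)$, with $\varepsilon$ as small as desired. Near such a point, $a^{1/r},b^{1/r},c^{1/r}$ are the sides of a triangle. Place $A,B,x$ at its vertices, and place $y$ on the ray from $A$ through $x$, at distance $t^{1/r}$ beyond $x$. Only the entries from $y$ to $A$ and $B$ change, say to $a'$ and $b'$.

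Let $\sigma=\alpha(u)+\alpha(1-u)>0$. As $(a,b,c)\to(1,1,0)$, we have $P\to\sigma^2$ and $Q\to\sigma$. The $t$ chosen in Lemma 3 therefore stays in a compact subinterval of $(0,\infty)$. Uniformly for such $t$, both $a'$ and $b'$ equal $\lambda+o(1)$, where $\lambda=(1+t^{1/r})^r$ is bounded below by a number greater than 1. Hence, close enough to $(1,1,0)$, we have $a',b'>c$ and

$$F_u(a',b',c)-F_u(a,b,c)=\sigma(\lambda-1)+o(1)>0.$$

The same holds after squaring, with $\lambda^2$ in place of $\lambda$. In both data sets, then, $y$ is farther from $A\cup B$ than $x$ is. So (3) and the rest of the proof remain valid.

## 3. DISTINGUISHING THE NEAREST- AND FARTHEST-NEIGHBOR ALGORITHMS

Chen and Van Ness separate the two algorithms by a second condition, which they introduced in reference (6). Their result [reference (3), Theorem 13] is included with a direct proof.

*Definition 8.* An algorithm is *metric admissible* if, whenever the initial distance is a metric (respectively, a pseudo-metric), the distance between clusters at every stage is one as well.

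*Theorem 9.* Among the LW$(\alpha,\beta,\gamma;r)$ algorithms, farthest neighbor is the only one that is both monotone and metric admissible. Nearest neighbor is the only one that is monotone admissible and not metric admissible.

*Proof.* By Corollary 6, it suffices to examine these two algorithms.

For farthest neighbor, induction on the mergers shows that the distance between distinct clusters is the largest distance between a point of one and a point of the other. It is thus symmetric and nonnegative, and it is positive if the initial distance is a metric. Given distinct clusters $A,B,C$, choose $x\in A$ and $z\in C$ attaining $d(A,C)$, and any $y\in B$. Then

$$d(A,C)\le d(x,y)+d(y,z)\le d(A,B)+d(B,C).$$

For nearest neighbor, take the points $0,2,3,5$ on the line. After 2 and 3 merge, the three distances are $2,2,5$, which violate the triangle inequality. □

## 4. CONCLUSIONS

A pair of points at an adjustable distance detects the value of the update formula. If squaring the distances does not affect the clustering, the formula must therefore commute with squaring on an open set. A nonzero linear form with that property is a single coordinate, and positivity of $\alpha$ then leaves only the minimum and the maximum.

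For the user, this means that every other algorithm covered by Definition 1 divides some planar data set into two clusters differently, depending on whether it is given Euclidean distances or their squares.
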